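# Understanding the Dynamic Regret of Adam: The Exponent Is 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Zhang, Kook and Dai (2024) identified Adam with a discounted form of Follow-the-Regularized-Leader and bounded its dynamic regret. For horizon $T$ and comparator path length $P$, their bound is of order $T^{2/3}P^{1/3}$ when the update is clipped. Without clipping, it depends on the largest update and can be linear in $T$. We determine the worst-case dynamic regret of unclipped Adam up to universal constants, for every constant learning rate and all discounting factors $0<\beta_1\le\beta_2\le1$ with $\beta_1\le 1-1/T$. The optimally tuned rate is $T^{3/5}P^{2/5}$, and no learning-rate schedule improves it. With $K$ momentum buffers, the optimal exponent of $T$ is $(2K+1)/(4K+1)$. If the output is simply clipped, the exponent is $2/3$ for every $K$.

## 1. Introduction

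Consider minimizing $F:\mathbb R^d\to\mathbb R$ through iterations $\mathbf w_{t+1}=\mathbf w_t+\boldsymbol\Delta_t$. Adam (Kingma and Ba, 2015) computes each coordinate of the increment from the stochastic partial derivatives $v_1,v_2,\dots$ in that coordinate:

$$
m_t=\beta_1m_{t-1}+v_t,\qquad \sigma_t=\sqrt{\beta_2^2\sigma_{t-1}^2+v_t^2},\qquad \Delta_t=-\alpha\frac{m_t}{\sigma_t}. \tag{Adam}
$$

Here $m_0=\sigma_0=0$, and a ratio with zero denominator is read as zero. This is the parameterization of Ahn et al. (2024), which omits debiasing and the stabilizer $\epsilon$. The usual second-moment parameter is $\beta_2^2$.

Cutkosky, Mehta and Orabona (2023) showed that an optimizer's progress is governed by the **dynamic regret** of the rule that chooses its increments. Ahn et al. (2024) bounded this regret for (Adam) with $\beta_1=\beta_2$. Their only worst-case sublinear guarantee requires clipping the increments. We ask what the dynamic regret of the unclipped rule is, and which components of the rule determine it.

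### 1.1 Approach and Main Results

Our starting point is that a large momentum forces the learner's own cumulative loss to be negative. We keep this negative term and use it to pay for the movement of the comparator.

- **(Theorem 3.1.)** We bound the dynamic regret of (Adam) for all bounded losses, all comparators and $\beta_1\le\beta_2$, and we give a matching lower bound. The result implies the unbounded-domain theorem of Ahn et al. and gives the rate $T^{3/5}P^{2/5}$.
- **(Theorem 3.3.)** We find the optimal regret of a nonnegative combination of $K$ Adam updates, with constants independent of $K$.
- **(Theorem 3.4.)** We show that clipping forces the rate $T^{2/3}P^{1/3}$. A known gradient-masking step restores the faster rates on a bounded domain.

The table lists tuned worst-case rates for losses and comparators in $[-1,1]$, with $1\le P\le T$.

| Learner | Ahn et al. (2024) | This paper |
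|---|---|---|
| Adam | no sublinear bound | $\Theta(T^{3/5}P^{2/5})$ |
| Clipped Adam | $O(T^{2/3}P^{1/3})$ | $\Theta(T^{2/3}P^{1/3})$ |
| Two momenta | not considered | $\Theta(T^{5/9}P^{4/9})$ |
| Any number of momenta | not considered | $\Theta(\sqrt{PT}\log(eT/P))$ |

## 2. Adam as an Online Learner

### 2.1 Basics of the Setting

Adam acts coordinate-wise, so we study one-dimensional online linear optimization. The learner chooses $\Delta_{t-1}$ before seeing $v_t\in[-G,G]$. Its dynamic regret against $u=(u_0,\dots,u_{T-1})$ is

$$
R_T(u)=\sum_{t=1}^Tv_t(\Delta_{t-1}-u_{t-1}).
$$

Fix $T\ge4$, $G,D>0$ and $P\ge0$. Call $u$ *admissible* if $|u_t|\le D$ for all $t$ and $\sum_{t=1}^{T-1}|u_t-u_{t-1}|\le P$. The *worst-case regret* $\mathcal R$ of a learner is the supremum of $R_T(u)$ over all loss sequences and admissible $u$. Set

$$
B=\min\{D,P\},\qquad \rho=\frac{P}{DT}.
$$

For (Adam), we also write

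$$
H=\frac1{1-\beta_1},\qquad N=\min\Big\{T,\frac1{1-\beta_2}\Big\},\qquad \eta=\frac{\alpha}{\sqrt N},\qquad M=\max_{t\le T}\frac{|m_t|}{\sigma_t},
$$

with $N=T$ if $\beta_2=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, and $\mathrm{clip}_D$ is the projection onto $[-D,D]$.

### 2.2 Comparison with Earlier Work

The closest results are two theorems of Ahn et al. (2024), both for $\beta_1=\beta_2<1$. Their Theorem 3.1 states that if $D\le\alpha M$, then

$$
R_T(u)\lesssim(\alpha M^2+MP)G\sqrt H+\alpha M^2GT/\sqrt H. \tag{2.1}
$$

Their Theorem 3.2 states that if $\alpha=D$ and the learner plays $\mathrm{clip}_D(\Delta_t)$, then

$$
R_T(u)\lesssim DG\sqrt H+GPH+DGT/\sqrt H. \tag{2.2}
$$

Constant losses already give $M\asymp\sqrt{\min\{H,T\}}$, which makes the right side of (2.1) at least of order $DGT$.

Two other lines of work are relevant.

- **Later analyses of Adam.** Nguyen (2025) bounds the discounted regret for unequal discounting factors, with a dependence on the largest update. Pang (2026) bounds it under heavy-tailed noise. Xie et al. (2026) give a modular discounted-to-dynamic reduction and apply it to the convergence of clipped and damped variants. To our knowledge, the worst-case path-length regret of (Adam) has not been determined.
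- **Other dynamic learners.** The minimax rate over all algorithms is $G\sqrt{D(D+P)T}$ for $P\le DT$ (Zinkevich, 2003; Zhang, Lu and Zhou, 2018). Wavelet and kernel methods attain it up to logarithms on unbounded domains (Zhang, Cutkosky and Paschalidis, 2023; Jacobsen and Orabona, 2024; Jacobsen et al., 2025). We borrow their idea of splitting the comparator across time scales. Our results measure how close Adam and its multi-momentum versions can come to this rate.

## 3. Sharp Bounds for Adam as a Dynamic Learner

> **Theorem 3.1 (Dynamic regret of Adam; unbounded domain).** Let $\alpha>0$ and $0<\beta_1\le\beta_2\le1$, with $\beta_1<1$.
>
> **(a)** For every loss sequence and every admissible $u$,
> $$R_T(u)\le20\eta GT+\frac{GD^2}{\eta}\Big(1+\frac TH\Big)+GP\min\Big\{2\sqrt{\frac{BH}{\eta}},\;M\sqrt N\Big\}.$$
>
> **(b)** If $H\le T$, then
> $$\mathcal R\asymp \eta GT+G\min\Big\{DT,\;\frac{D^2T}{\eta H}+P\sqrt{\frac{BH}{\eta}}\Big\}.$$

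The upper bounds are proved in Appendix A and the lower bound in Appendix B.

Part (a) implies (2.1). To see this, take $\beta_1=\beta_2$ and $D=\alpha M$, and use $N\le H$, $T/\sqrt N\le\sqrt H+T/\sqrt H$, and $M\ge1$ for nonzero losses.

It also improves (2.1) when $M$ is small. Suppose that $P\ge D$ and $M\le\bar M$, where $1\le\bar M<1/\rho$. The choice $\alpha=D$, $H=N=1/(\bar M\rho)$ gives $O(G\sqrt{\bar MDPT})$. The corresponding tuning of (2.1) gives $O(\bar MG\sqrt{DPT})$.

Ahn et al. ask what is gained by taking $\beta_1<\beta_2$. For worst-case dynamic regret, part (b) shows that **$\beta_2$ only rescales the learning rate**, up to constants. The ordering $\beta_1\le\beta_2$ cannot be dropped: the losses $(G,0,\dots,0,-G)$ give regret $\alpha G(\beta_1/\beta_2)^{T-2}$ against zero.

**Corollary 3.2.** *Let $D\le P\le DT$. Then (Adam) with $\alpha=D$ and $\beta_1=\beta_2=1-\frac12\rho^{4/5}$ has*

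$$
\mathcal R\lesssim GD^{3/5}P^{2/5}T^{3/5}.
$$

*Proof.* Since $\rho\ge1/T$, we have $N\asymp H\asymp\rho^{-4/5}\le T$ and $\eta\asymp D\rho^{2/5}$. Each term in Theorem 3.1(a) is then $O(GDT\rho^{2/5})$. ∎

### 3.1 Benefits of Several Momenta

We next ask whether schedules or additional buffers improve this rate. A **$K$-momentum learner** is a rule

$$
\Delta_t=-\sum_{k=1}^K\alpha_{k,t}\frac{m^{(k)}_t}{\sigma^{(k)}_t+\epsilon_{k,t}}.
$$

Each pair $(m^{(k)},\sigma^{(k)})$ follows the recursions in (Adam) with its own two fixed discounting factors in $[0,1]$, in either order. The schedules $\alpha_{k,t},\epsilon_{k,t}\ge0$ are deterministic and otherwise arbitrary. All parameters may depend on $T,G,D,P$.

The case $K=1$ includes Adam with debiasing, a stabilizer and any learning-rate schedule. The use of several buffers comes from aggregated momentum (Lucas et al., 2019) and AdEMAMix (Pagliardini et al., 2025). With fixed decay rates and no weight decay, AdEMAMix is a 2-momentum learner.

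> **Theorem 3.3 (Optimal regret with $K$ momenta).** Let $D\le P\le DT$ and $K\ge1$. Over all $K$-momentum learners,
> $$\inf\mathcal R\;\asymp\; GDT\min_{1\le k\le K}k\,\rho^{2k/(4k+1)}.$$
> In particular, let $Q=\rho^{-1/(4K+1)}$, and add $K$ copies of (Adam) whose first discounting factors are $\beta^{(k)}=1-\frac12Q^{-(4K+2-2k)}$. Use any common $\beta_2\in[\beta^{(1)},1]$ and the learning rate $\alpha=DQ^{-2K}\sqrt N$. This learner satisfies
> $$\mathcal R\le43\,K\,GDT\rho^{2K/(4K+1)}. \tag{3.1}$$

The case $K=1$ shows that Corollary 3.2 is optimal over all discounting factors and schedules. Each further buffer lowers the exponent of $T$, through the sequence $3/5,\ 5/9,\ 7/13,\dots$

For the limit, put $x=\ln(1/\rho)$. Then

$$
k\rho^{2k/(4k+1)}=\sqrt\rho\,ke^{x/(8k+2)}\ge\sqrt\rho\,(1+x/10),
$$

and $k=\lceil1+x\rceil$ attains this order. So logarithmically many buffers give $G\sqrt{DPT}\log(e/\rho)$, and no number of buffers removes the logarithm.

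### 3.2 The Cost of Clipping

Suppose now that the outputs must lie in $[-D,D]$.

> **Theorem 3.4 (Dynamic regret; bounded domain).** Let $D\le P\le DT$ and $K\ge1$.
>
> **(a)** Over all learners that play $\mathrm{clip}_D$ of the output of a $K$-momentum learner, $\inf\mathcal R\asymp GDT\rho^{1/3}$.
>
> **(b)** Let $\tilde\Delta_t$ be the output of the learner in (3.1), and play $\Delta_t=\mathrm{clip}_D(\tilde\Delta_t)$. Feed that learner $\tilde v_t=0$ if $v_t(\tilde\Delta_{t-1}-\Delta_{t-1})<0$, and $\tilde v_t=v_t$ otherwise. The resulting algorithm satisfies (3.1).

See Appendix C for the proof. The masking in (b) is the constraint reduction of Cutkosky and Orabona (2018), in the form used by Cutkosky (2020).

### 3.3 Proof Sketch

Take $G=D=1$ and $P\ge1$.

1. **Keep the negative term.** Adam's cumulative loss is at most $O(\eta T)-\frac{\eta}{2H}\sum_tm_t^2$. The difficult rounds are those in which a large loss meets a large update. An exact identity for $m_t/\sigma_t$ controls their total cost without any bound on $M$.
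2. **Smooth the comparator.** The negative term allows a bound in terms of squared comparator increments. Averaging the comparator over $\ell$ rounds costs $O(P\ell)$ and reduces the sum of squared increments to $O(P/\ell)$. Balancing $P\ell$ against $HP/(\eta\ell)$ gives $P\sqrt{H/\eta}$. With $K$ buffers, each handles one band of time scales.
3. **Use the uncovered scales for the lower bound.** On sign-valued losses, every $K$-momentum learner is linear. We combine Haar functions whose widths are far from all $K$ memory lengths. A random time shift handles arbitrary schedules.

## 4. Implications for Optimization

Let $F$ be continuously differentiable and bounded below. Let $\mathbf g_t$ be a conditionally unbiased gradient at $\mathbf w_{t-1}+s_t\boldsymbol\Delta_{t-1}$, where $s_t$ is a fresh uniform sample from $[0,1]$. The fundamental theorem of calculus gives the identity of Cutkosky et al. (2023):

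$$
\mathbb EF(\mathbf w_T)-F(\mathbf w_0)=\mathbb E\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\Delta_{t-1}\rangle. \tag{4.1}
$$

**Corollary 4.1.** *Suppose $|\mathbf g_t[i]|\le G_i$ almost surely. Split $T=nL$ rounds into $n$ consecutive blocks of length $L\ge2$, and let $\bar{\mathbf g}_j$ be the average gradient in block $j$. Run the learner in (3.1) coordinate-wise with $\rho=2/L$. Then*

$$
\frac1n\sum_{j=1}^n\mathbb E\|\bar{\mathbf g}_j\|_1\le\frac{F(\mathbf w_0)-\inf F}{DT}+43K\Big(\frac2L\Big)^{2K/(4K+1)}\sum_{i=1}^dG_i.
$$

*Proof.* On block $j$, use the comparator $-D\,\mathrm{sign}(\bar{\mathbf g}_j)$. Each coordinate has path length at most $2Dn=\rho DT$, and the comparator's total loss is $-DL\sum_j\|\bar{\mathbf g}_j\|_1$. Apply (3.1) pathwise in each coordinate and substitute into (4.1). ∎

The second term decays as $L^{-2/5}$ for Adam, whereas (2.2) yields $L^{-1/3}$ for its clipped version. The tuning does not use the $G_i$. The corollary concerns gradient averages along the trajectory and does not bound the diameter of a block.

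## 5. Conclusion and Discussion

Unclipped Adam has sublinear worst-case dynamic regret, with optimal exponent $3/5$. Clipping raises this exponent, and additional momenta lower it toward $1/2$. Three questions remain.

- **Unknown path length.** Our tuning uses $P$, as does the optimal tuning of (2.2). It would be useful to adapt the buffers automatically.
- **Varying discounting factors.** The lower bounds allow arbitrary learning-rate schedules, but assume fixed momentum factors and nonnegative weights.
- **Gradients of a fixed objective.** The lower bounds concern online loss sequences. Whether the same separations hold for optimization error is open.

## Appendix A. Analysis of the Upper Bounds

Unmarked norms are Euclidean. For a sequence $f_0,\dots,f_{T-1}$, write $(\partial f)_t=f_t-f_{t-1}$ for $1\le t<T$.

### A.1 The Cumulative Loss of Adam

**Lemma A.1.** *Under the assumptions of Theorem 3.1,*

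$$
\sum_{t=1}^Tv_t\Delta_{t-1}\le20\eta GT-\frac{\eta}{2G}\Big(m_T^2+\frac1H\sum_{t<T}m_t^2\Big).
$$

*Proof.* Define

$$
z_t=\frac{m_t}{\sigma_t},\qquad E_t=\sigma_tz_t^2,\qquad \mathcal E=E_T+\frac1H\sum_{t<T}E_t,\qquad \Gamma=\frac{GT}{\sqrt N}.
$$

If $\sigma_t=0$, then $v_1=\dots=v_t=0$ and $m_t=0$. Since $\sigma_t\le G\sqrt N$, we always have $E_t\ge m_t^2/(G\sqrt N)$. It therefore suffices to show

$$
-\sum_tv_tz_{t-1}+\tfrac12\mathcal E\le20\Gamma. \tag{A.1}
$$

**Step 1: Identities.** Let $c=\beta_1/\beta_2\le1$ and $\gamma=c^2\beta_2\le\beta_1$. Set

$$
p_t=\frac{\beta_2\sigma_{t-1}}{\sigma_t},\qquad q_t=\frac{v_t}{\sigma_t},\qquad y_t=cz_{t-1},\qquad d_t=\sigma_t-\beta_2\sigma_{t-1},
$$

except that $(p_t,q_t)=(1,0)$ when $\sigma_t=0$. Then

$$
p_t^2+q_t^2=1,\qquad z_t=p_ty_t+q_t,\qquad d_t=\sigma_t(1-p_t)\ge0,\qquad \gamma E_{t-1}=\sigma_tp_ty_t^2.
$$

Because $1-\beta_2\le1/N$ and $N\le T$,

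$$
\sum_td_t=\sigma_T+(1-\beta_2)\sum_{t<T}\sigma_t\le2\Gamma. \tag{A.2}
$$

With $e_t=p_t-q_ty_t$, we have $z_t^2+e_t^2=c^2z_{t-1}^2+1$. Summing gives

$$
\sum_te_t^2\le T. \tag{A.3}
$$

Finally, expanding $E_t=\sigma_t(p_ty_t+q_t)^2$ gives

$$
E_t-\gamma E_{t-1}-2cv_tz_{t-1}=d_t\big(1+p_t-2q_ty_t-p_ty_t^2\big). \tag{A.4}
$$

**Step 2: The case $c\ge1/2$.** Let $I=\{t:p_t<1/2\}$. For $t\notin I$, maximizing over $y_t$ bounds the bracket in (A.4) by $1+1/p_t\le3$. For $t\in I$, the bracket is at most $1-p_t+2e_t\le1+2|e_t|$.

We control the rounds in $I$ by a running maximum, as in Cutkosky (2019) and Ahn et al. (2024). Put $\nu_0=0$ and $\nu_t=\max\{\beta_2\nu_{t-1},|v_t|\}$, so that $\nu_t\le\min\{G,\sigma_t\}$. For $t\in I$ we have $(1-p_t)^2\le1-2p_t^2$, and hence

$$
d_t^2\le v_t^2-\beta_2^2\sigma_{t-1}^2\le\nu_t^2-\beta_2^2\nu_{t-1}^2.
$$

The last expression is nonnegative in every round. Thus

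$$
\sum_{t\in I}d_t^2\le G^2\big(1+(1-\beta_2^2)T\big)\le3G^2T/N.
$$

By (A.3) and Cauchy–Schwarz, $\sum_{t\in I}d_t|e_t|\le\sqrt3\,\Gamma$. Now sum (A.4), using $\gamma\le\beta_1$ and (A.2):

$$
\mathcal E-2c\sum_tv_tz_{t-1}\le(6+2\sqrt3)\Gamma\le10\Gamma.
$$

Dividing by $2c\in[1,2]$ proves (A.1).

**Step 3: The case $c<1/2$.** The recursion $z_t^2\le c^2z_{t-1}^2+1$ gives $z_t^2\le4/3$. Also $\sigma_tq_t^2\le2d_t$ and $\gamma\le1/4$. Therefore

$$
E_t\le2\gamma E_{t-1}+4d_t\le\tfrac12E_{t-1}+4d_t,
$$

so $\mathcal E\le\sum_tE_t\le8\sum_td_t$. Moreover,

$$
|v_tz_{t-1}|\le\tfrac12\sigma_tq_t^2+\tfrac12(\beta_2\sigma_{t-1}+d_t)z_{t-1}^2\le\tfrac53d_t+\tfrac12E_{t-1}.
$$

The left side of (A.1) is thus at most $(\frac53+4+4)\sum_td_t\le20\Gamma$. ∎

### A.2 Moving Comparators

**Lemma A.2.** *For every real sequence $f$,*

$$
R_T(f)\le20\eta GT+\frac G\eta\Big(f_{T-1}^2+\frac{\|f\|^2}{H}+H\|\partial f\|^2\Big).
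$$

*Proof.* Substitute $v_t=m_t-\beta_1m_{t-1}$ and sum by parts, as in the discounted-to-dynamic conversion of Ahn et al.:

$$
\sum_tv_tf_{t-1}=m_Tf_{T-1}+\sum_{t<T}m_t\Big(\frac{f_t}H-(\partial f)_t\Big). \tag{A.5}
$$

Subtract this from the bound in Lemma A.1 and maximize over each $m_t$. This gives

$$
R_T(f)\le20\eta GT+\frac G{2\eta}\Big(f_{T-1}^2+H\sum_{t=1}^{T-1}\big(f_t/H-(\partial f)_t\big)^2\Big).
$$

Conclude with $(a-b)^2\le2a^2+2b^2$. ∎

**Lemma A.3.** *For admissible $u$ and real $\ell>0$, there is a sequence $u^\ell$ in $[-D,D]$ with*

$$
\|u-u^\ell\|_1\le\frac{\ell P}2,\qquad \|u-u^\ell\|^2\le\ell BP,\qquad \|\partial u^\ell\|^2\le\frac{2BP}\ell.
$$

*Proof.* Set $u_t=u_0$ for $t<0$. Let $L=\lceil\ell\rceil$ and $u^\ell_t=\frac1L\sum_{j=0}^{L-1}u_{t-j}$. Since $\sum_t|u_t-u_{t-j}|\le jP$, we have $\|u-u^\ell\|_1\le(L-1)P/2$ and $\|\partial u^\ell\|_1\le P$.

Any two values of $u$ differ by at most $2B$. Hence $\|u-u^\ell\|_\infty\le2B$ and $\|\partial u^\ell\|_\infty\le2B/L$. Finish with $\|f\|^2\le\|f\|_1\|f\|_\infty$. ∎

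### A.3 Proof of the Upper Bounds in Theorem 3.1

If $P=0$, part (a) is Lemma A.2 with $f=u$. Otherwise, $R_T(u)\le R_T(u^\ell)+G\|u-u^\ell\|_1$, so

$$
R_T(u)\le20\eta GT+\frac{GD^2}\eta\Big(1+\frac TH\Big)+GP\Big(\frac{2BH}{\eta\ell}+\frac\ell2\Big).
$$

Choosing $\ell=2\sqrt{BH/\eta}$ gives the first entry of the minimum in (a).

For the second entry, use (A.5) with $f=u$. The part $\sum_tm_t(\partial u)_t$ is at most $MG\sqrt N\,P$. Maximizing the remaining terms over $m_t$, as in Lemma A.2, contributes at most $\frac{GD^2}{2\eta}(1+T/H)$.

Lemma A.1 also gives $R_T(u)\le20\eta GT+GDT$. Together with (a), this proves the upper bound in (b). ∎

### A.4 Proof of the Upper Bound in Theorem 3.3

Here $B=D$. Put $r=Q^{-2K}=\rho^{2K/(4K+1)}$, so that $\eta=Dr$ and $Q\rho=r^2$. Let $\ell_k=Q^{4K+1-2k}$ for $0\le k\le K$. Then $\ell_0=1/\rho$ and $\ell_K=r/\rho$, and the $k$-th copy has $H=2Q\ell_k=2\ell_{k-1}/Q$.

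Set $u^{[0]}=0$, and $u^{[k]}=u^{\ell_k}$ for $k\ge1$. For all $0\le k\le K$,

$$
\|u-u^{[k]}\|^2\le\ell_kDP,\qquad \|\partial u^{[k]}\|^2\le2DP/\ell_k.
$$

For $k=0$, the first inequality holds because $\ell_0DP=D^2T$. The differences $f^k=u^{[k]}-u^{[k-1]}$ therefore satisfy

$$
\|f^k\|_\infty\le2D,\qquad \|f^k\|^2\le4\ell_{k-1}DP,\qquad \|\partial f^k\|^2\le8DP/\ell_k.
$$

By Lemma A.2, the regret of copy $k$ against $f^k$ is at most

$$
20rGDT+\frac G{Dr}\big(4D^2+2QDP+16QDP\big)\le20rGDT+\frac{22GQP}r=42rGDT.
$$

Sum over $k$ and add $G\|u-u^{[K]}\|_1\le rGDT/2$ to obtain (3.1). A $K$-momentum learner may leave buffers unused, which gives the minimum over $k\le K$. ∎

## Appendix B. Analysis of the Lower Bounds

Rescale so that $G=1$. On losses in $\{-1,1\}$ all denominators are deterministic, so a $K$-momentum learner plays

$$
\Delta_t=-\sum_k\eta_{k,t}\,m_t^{(k)}[v],\qquad m_t^{(k)}[v]=\sum_{s=1}^t(\beta^{(k)})^{t-s}v_s, \tag{B.1}
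$$

with deterministic $\eta_{k,t}\ge0$. Define

$$
\bar\eta_k=\frac1T\sum_{t=1}^{T-1}\eta_{k,t},\qquad H_k=\frac1{\max\{1/T,\,1-\beta^{(k)}\}}.
$$

Norms of loss and momentum sequences are taken over rounds $1,\dots,T$.

### B.1 Three Lemmas

Given $\mu\in[-1,1]^T$, draw independent signs $v_t$ with means $\mu_t$. Taking expectations shows that, for every admissible $u$,

$$
\mathcal R\ge-\sum_t\mu_tu_{t-1}-\sum_k\sum_{t=1}^{T-1}\eta_{k,t}\,\mu_{t+1}m_t^{(k)}[\mu]. \tag{B.2}
$$

**Lemma B.1.** *(i) Every $K$-momentum learner has $\mathcal R\ge\frac T2\sum_k\bar\eta_k$. (ii) If $D=1\le P\le T$, every online learner has $\mathcal R\ge P/4$.*

*Proof.* (i) Take $u=0$ and $\mu=(\frac12,-1,1,-1,\dots)$. For a buffer with factor $\beta$, the quantity $x_t=-\mu_{t+1}m_t[\mu]$ satisfies $x_1=\frac12$ and

$$
x_t=1-\beta x_{t-1}. \tag{B.3}
$$

Its distance to the fixed point $1/(1+\beta)\ge\frac12$ never increases, so $x_t\ge\frac12$. Apply (B.2).

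(ii) Draw independent uniform signs. Set $u_{t-1}=-v_t/2$ for $t\le\lfloor P\rfloor$, and $u_{t-1}=0$ afterwards. This comparator is admissible, and the expected regret is $\lfloor P\rfloor/2$. ∎

**Lemma B.2 (Averaging the schedule).** *If $\mu\in[-1,1]^T$ is supported on rounds $t\le T/2$ and $u$ is admissible, then*

$$
\mathcal R\ge-\sum_t\mu_tu_{t-1}-12\sum_k\frac{\bar\eta_k}{H_k}\big\|m^{(k)}[\mu]\big\|^2.
$$

*Proof.* Extend $\mu$ by zero to $\mathbb Z$. Let $\tau$ be the sum of two independent uniform samples from $\{0,\dots,\lceil T/4\rceil-1\}$. Then $0\le\tau\le T/2$, and its mass function satisfies

$$
\pi(s)\le4/T,\qquad |\pi(s+1)-\pi(s)|\le16/T^2\qquad(s\in\mathbb Z).
$$

Apply (B.2) to the means $\mu_{t-\tau}$ and the admissible comparator $u_{\max\{t-\tau,0\}}$, and average over $\tau$. The comparator term is unchanged.

Fix $k$. Write $\beta=\beta^{(k)}$ and $m_j=m_j^{(k)}[\mu]$, with $m_j=0$ for $j\le0$. For all $j$,

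$$
\mu_{j+1}m_j=m_{j+1}m_j-\beta m_j^2\le\tfrac12(m_{j+1}^2-m_j^2)+(1-\beta)m_j^2.
$$

For $t\le T-1$, summation by parts then gives

$$
\mathbb E[\mu_{t+1-\tau}m_{t-\tau}]\le\sum_{j=1}^Tm_j^2\Big[\frac{\pi(t-j+1)-\pi(t-j)}2+(1-\beta)\pi(t-j)\Big]\le\frac{12\|m\|^2}{TH_k}.
$$

Multiply by $\eta_{k,t}\ge0$ and sum over $t$ and $k$. ∎

**Test sequences.** Let $n,W$ be positive integers with $4nW\le T$. Divide the first $2nW$ rounds into $n$ blocks of length $2W$. Let the comparator be $-A$ on the first half of each block, $+A$ on the second half, and $+A$ after the last block. It is admissible if $0\le A\le D$ and $4nA\le P$.

For an integer $1\le L\le W$, let $h^L$ equal $1/L$ on the $L$ rounds before each block's midpoint, $-1/L$ on the $L$ rounds after it, and zero elsewhere.

**Lemma B.3.** *These sequences satisfy $-\sum_th^L_tu_{t-1}=2nA$ and*

$$
\frac{\|m^{(k)}[h^L]\|^2}{H_k}\le4n\min\Big\{\frac L{H_k},\frac{H_k}L\Big\}.
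$$

*Proof.* The first claim is immediate. Write $\beta=\beta^{(k)}$ and $m=m^{(k)}[h^L]$. Young's convolution inequality gives $\|m\|^2\le H_k^2\|h^L\|^2=2nH_k^2/L$.

The partial sums $S_t=\sum_{s\le t}h^L_s$ lie in $[0,1]$ and add up to $L$ on each block, so $\|S\|^2\le nL$. Also

$$
m_t=S_t-(1-\beta)\sum_{j=1}^{t-1}\beta^{j-1}S_{t-j}.
$$

Young's inequality now gives $\|m\|^2\le4\|S\|^2\le4nL$. ∎

### B.2 Proof of the Lower Bound in Theorem 3.1(b)

Here $K=1$, $H_1=H$ and $\eta_{1,t}=\alpha(\sum_{j=0}^{t-1}\beta_2^{2j})^{-1/2}$. The sum is at most $N$. It is at least $\min\{t,N\}/8$, because $\beta_2^{2j}\ge\frac12$ for $j\le N/4$. Hence

$$
\eta\le\eta_{1,t}\le\sqrt8\,\alpha\,(t^{-1/2}+N^{-1/2}),\qquad\text{so}\qquad \tfrac34\eta\le\bar\eta_1\le9\eta.
$$

Lemma B.1(i) gives $\mathcal R\gtrsim\eta T$. It remains to obtain the other two terms, each truncated at $DT$.

**Step 1: A constant comparator.** Let $u\equiv-D$. Let $\mu_t=a$ for $t\le T/2$, and $\mu_t=0$ otherwise. Then $\|m[\mu]\|^2\le a^2H^2T/2$, and Lemma B.2 gives

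$$
\mathcal R\ge aT(D/3-54a\eta H).
$$

With $a=\min\{1,D/(324\eta H)\}$, we get $\mathcal R\gtrsim\min\{DT,D^2T/(\eta H)\}$.

**Step 2: A moving comparator.** Assume $P>0$ and put $\ell=\frac1{42}\sqrt{BH/\eta}$. We show that $\mathcal R\gtrsim\min\{DT,P\ell\}$.

- If $\ell<1$, then $B\lesssim\eta$, so $\min\{DT,P\ell\}\le BT\lesssim\eta T\lesssim\mathcal R$.
- If $\ell>T/4$, then $D/(\eta H)\ge(42\ell/H)^2\ge1$, and Step 1 gives $\mathcal R\gtrsim DT$.
- Otherwise, use the test sequences with $W=L=\lfloor\ell\rfloor$, $A=B/4$, $n=\lfloor\min\{P/B,T/(4L)\}\rfloor\ge1$ and $\mu=Lh^L$. Lemmas B.2 and B.3 give
$$\mathcal R\ge\frac{nLB}2-\frac{432\,\eta nL^3}H\ge\frac{nLB}4\gtrsim\min\{P\ell,BT\}.$$
This is the claim if $B=D$. If $B=P$, the last minimum equals $P\ell$, and the claim again follows.

Adding the three lower bounds completes the proof. ∎

### B.3 Proof of the Lower Bound in Theorem 3.3

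Rescale so that $D=1$. Put $\Lambda=\log_2(1/\rho)$ and $\lambda=\Lambda/(4K+1)$. If $\Lambda<16$, Lemma B.1(ii) gives $\mathcal R\gtrsim T$, which suffices because the minimum in the theorem is at most 1. Assume $\Lambda\ge16$.

**Step 1: A multiscale test.** Let $b\ge1$ and $s\ge0$ satisfy $\rho b^22^{-s}\le8$. Define

$$
J=\Big\{j\in\mathbb Z:\;2b\le2^j\le\frac1{4\rho},\quad |j-\log_2H_k|\ge s\ \text{ for all }k\Big\}.
$$

We claim that

$$
\mathcal R\gtrsim Pb|J|. \tag{B.4}
$$

We may assume $J\ne\emptyset$. Use the test sequences with $n=\lfloor P\rfloor$, $W=\lfloor1/(4\rho)\rfloor$ and $A=1/4$, and let $\mu=b\sum_{j\in J}h^{2^j}$. Then $|\mu_t|\le b\sum_{j\in J}2^{-j}\le1$. By Lemma B.3 and the triangle inequality,

$$
\frac{\|m^{(k)}[\mu]\|}{\sqrt{H_k}}\le2b\sqrt n\sum_{j\in J}2^{-|j-\log_2H_k|/2}\le14\,b\sqrt n\,2^{-s/2}.
$$

Lemmas B.2 and B.1(i) now give

$$
\mathcal R\ge\frac{nb|J|}2-12\cdot196\,nb^22^{-s}\cdot\frac{2\mathcal R}T.
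$$

Since $nb^22^{-s}/T\le8$ and $n\ge P/2$, rearranging proves (B.4).

**Step 2: Few buffers ($\lambda\ge3$).** Take $b=2^{(2K+1)\lambda}$ and $s=\lambda-3$, so that $\rho b^22^{-s}=8$. The first condition defining $J$ describes an interval of length $2K\lambda-3$, which contains at least $2K\lambda-4$ integers. Each buffer excludes at most $2s+1=2\lambda-5$ of them. Hence $|J|\ge5K-4\ge K$, and (B.4) gives

$$
\mathcal R\gtrsim KT\rho^{2K/(4K+1)}.
$$

**Step 3: Many buffers ($\lambda<3$).** Take $b=\rho^{-1/2}$ and $s=0$. Then $|J|\ge\Lambda/2-4\ge\Lambda/4$, so $\mathcal R\gtrsim T\Lambda\sqrt\rho$. For $k=\min\{K,\lfloor\Lambda\rfloor\}$ we have $\Lambda/(4k+1)<3$. Therefore

$$
k\rho^{2k/(4k+1)}=k\sqrt\rho\;2^{\Lambda/(8k+2)}\le2^{3/2}\Lambda\sqrt\rho\lesssim\mathcal R/T.\qquad∎
$$

## Appendix C. Details on the Bounded Domain

### C.1 Proof of Theorem 3.4(a)

The upper bound is (2.2), due to Ahn et al., with $H=2\rho^{-2/3}$.

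For the lower bound, rescale so that $G=D=1$, and put $r=\rho^{1/3}$. By Lemma B.1(ii), we may assume $r\le1/16$. On sign-valued losses, (B.1) gives $\Delta_t=-\mathrm{clip}_1(y_t)$, where

$$
y_t=\sum_{j=0}^{t-1}\kappa_t(j)v_{t-j},\qquad \kappa_t(j)=\mathbf 1\{j<t\}\sum_k\eta_{k,t}(\beta^{(k)})^j.
$$

Each $\kappa_t$ is nonnegative and nonincreasing. Let $Z_t=\sum_{j\ge0}\kappa_t(j)$, and partition $\{0,\dots,T-1\}$ into

$$
I_1=\{t:\kappa_t(0)\ge r\},\qquad I_2=\{t\notin I_1:Z_t\le\tfrac1{8r}\},\qquad I_3=\{t\notin I_1:Z_t>\tfrac1{8r}\}.
$$

**Step 1: Alternating losses.** Let $u=0$, and consider the losses $(\theta,-1,1,-1,\dots)$. Define $a_t(\theta)=(-1)^{t-1}y_t$ by the linear formula above, for all $\theta\in[-1,1]$. For $\theta=\pm1$, the regret in round $t+1$ is $\mathrm{clip}_1(a_t(\theta))$.

The function $a_t$ is affine. For $t\ge1$ it is a nonnegative combination of solutions of (B.3) started at $x_1=\theta$, with total weight $\kappa_t(0)$. That recursion preserves $[0,1]$, and stays at least $\frac12$ when $\theta=\frac12$. Hence

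$$
a_t(1)\ge0,\qquad a_t(1)+a_t(-1)=2a_t(0)\ge0,\qquad \max_{\theta=\pm1}a_t(\theta)\ge\kappa_t(0)/2.
$$

Since $\mathrm{clip}_1$ is odd and nondecreasing, these imply

$$
2\,\mathrm{clip}_1(a_t(1))+\mathrm{clip}_1(a_t(-1))\ge\min\{1,\kappa_t(0)/2\}.
$$

Summing over $t$ gives $3\mathcal R\ge r|I_1|/2$.

**Step 2: A weak bias.** Draw independent signs with mean $r$, and let $u\equiv-1$. The expected regret in round $t+1$ is $r(1-\mathbb E\,\mathrm{clip}_1(y_t))\ge0$. For $t\in I_2$,

$$
\mathbb Ey_t^2\le r^2Z_t^2+\kappa_t(0)Z_t\le\tfrac1{64}+\tfrac18<\tfrac14.
$$

Thus $\mathcal R\ge r|I_2|/2$.

**Step 3: Short bursts.** By the first two steps, we may assume $|I_3|\ge7T/8$. Let $L=\lfloor1/(64r^2)\rfloor$ and $W=\lceil2/r^3\rceil$, so that $r/384\le L/W\le1/8$.

Let $v$ be periodic with period $W$ and a uniformly random phase. Each period has one burst of $L$ consecutive entries equal to $+1$, and its other entries equal $-1$. Let the comparator be $\frac12$ during bursts and $1$ elsewhere. Its path length is at most $\lceil T/W\rceil\le\lceil P/2\rceil\le P$.

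For $t\in I_3$, monotonicity of $\kappa_t$ bounds the total weight on positive losses by

$$
L\sum_{i\ge0}\kappa_t(iW)\le L\kappa_t(0)+\frac LWZ_t\le\frac{Z_t}4.
$$

So $y_t\le-Z_t/2\le-1$ and $\Delta_t=1$, whatever the phase.

Rounds outside bursts have nonnegative regret. A burst round $t+1$ has regret $\frac12$ if $t\in I_3$, and at least $-\frac32$ otherwise. Each round lies in a burst with probability $L/W$, so

$$
\mathcal R\ge\frac LW\Big(\frac12\cdot\frac{7T}8-\frac32\cdot\frac T8\Big)=\frac{LT}{4W}\gtrsim rT.\qquad∎
$$

### C.2 Proof of Theorem 3.4(b)

In a masked round, $\Delta_{t-1}$ is the endpoint of $[-D,D]$ that minimizes $x\mapsto v_tx$, so the regret of that round is nonpositive. In any other round, $v_t\Delta_{t-1}\le v_t\tilde\Delta_{t-1}$. In both cases,

$$
v_t(\Delta_{t-1}-u_{t-1})\le\tilde v_t(\tilde\Delta_{t-1}-u_{t-1}).
$$

Since $|\tilde v_t|\le G$, summing and applying (3.1) to $\tilde v$ completes the proof. ∎
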